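# Optimal Reward Imputation for Contextual Batched Bandits with Arbitrary Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual batched bandits (CBB), an agent executes one of $M$ actions at each step and receives the rewards of the executed actions after every $B$ steps. Reward imputation tries to recover the performance of an agent that observes all $M$ rewards. We determine, up to logarithmic factors, how much can always be recovered when the mean rewards belong to an arbitrary class. If full information allows regret $\rho(n)$ in $n$ steps, then CBB allows regret $\widetilde O(\min_n\{T\rho(n)/n+M\sqrt{nT}+MBn\})$ in $T$ steps, and some class requires this much. In particular, a $\sqrt T$ rate becomes $\sqrt M\,T^{3/4}+(MB)^{1/3}T^{2/3}$. For imputing the whole reward vector in squared maximum norm, the error grows by a factor $O(B+M\sqrt{M+B})$, which is also tight. Without batching, this price is $M^{3/2}$ for noisy rewards and $M$ for noise-free binary rewards. The upper bounds hold for adaptively chosen contexts, although the full-information agent is only assumed to handle contexts fixed in advance.

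## 1 Introduction

Many decision systems update their policies in batches and observe only the consequences of the actions they took. Zhang et al. (2023) studied this setting with linear rewards. They showed that the confidence bounds of batched UCB tighten when every action's reward is revealed. This led them to impute the missing rewards, so as to approximate full-information feedback.

Their proposal raises a question that concerns neither linearity nor UCB. *If a problem can be solved with full information, how well can it be solved when the other rewards must be imputed?*

It is natural to guess that $M$ exploratory steps can replace one full observation. Imputation would then cost a factor $M$, and a $\sqrt T$ regret bound would become $T^{2/3}$ at worst. Both predictions are false, because contexts need not repeat and the agent may never see two rewards for the same context. Nevertheless, the loss is always bounded. Our contributions are as follows.

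(1) We convert any full-information policy into a CBB policy, and prove that the resulting regret is optimal in $M$, $T$ and $B$ jointly (Theorems 1 and 2). Consequently, the two feedback models have the same learnable classes but different rates.

(2) We prove that the price of imputing all $M$ noisy rewards is $B+M\sqrt{M+B}$ (Theorems 3 and 4). The upper bound has no logarithmic factors.

(3) We prove that, without batching, the price drops to $\widetilde\Theta(M)$ for noise-free binary rewards (Theorem 5).

**Related Work.** Batched linear bandits were analyzed by Han et al. (2020). Kim and Paik (2019) and Zhang et al. (2023) compensate for missing rewards in linear models. The price of bandit feedback has been studied for finite policy classes (Auer et al., 2002), linear optimization (Dani et al., 2007), and multiclass prediction, where exactly one action is rewarded (Daniely and Helbertal, 2013; Filmus et al., 2024). For general reward classes, Foster and Rakhlin (2020) reduce contextual bandits to online regression. Theorem 1 applies even when online regression is impossible. Jin (2026) separates adaptive from oblivious contexts in linear bandits.

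Running a learner on guessed labels is due to Ben-David et al. (2009). Raman et al. (2024) combine it with subsampling, and Theorem 1 joins that construction with implicit exploration (Neu, 2015). We also use Bayesian mixtures (Yang and Barron, 1999), pairwise tests (Devroye and Lugosi, 2001), self-play in antisymmetric games (Dudík et al., 2015), and halving (Littlestone, 1988). The lower bounds borrow from secret sharing (Shamir, 1979) and wiretap coding (Wyner, 1975). The main new algorithmic step is to encode the guessed rewards relative to the agent's own imputations, so that guessing becomes cheaper as those imputations improve.

## 2 Problem Formulation and Analysis

Write $[M]=\{1,\dots,M\}$, with $M\ge2$. Let $\mathcal S$ be a context space and $\mathcal F$ a known class of maps $f:\mathcal S\to[0,1]^M$. All maps are assumed measurable, and $c,C$ denote positive absolute constants. We write $\mathrm{kl}$ for the KL divergence between Bernoulli laws.

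**Protocol 1 (CBB).** An unknown $f\in\mathcal F$ is fixed. The $T=NB$ steps form $N$ episodes of length $B$. At step $t$:

1. The environment reveals $s_t$. Put $\mu_t=f(s_t)$.
2. The agent outputs imputed rewards $\hat r_t\in[0,1]^M$ and executes $A_t\in[M]$.
3. A reward $R_t\sim\mathrm{Ber}(\mu_t(A_t))$ is drawn. It is delivered when the episode ends.

Contexts are *oblivious* if they are fixed in advance. They are *adaptive* if $s_t$ may depend on all earlier actions and rewards, and on extra randomness. We write $\mathbb E_t$ for expectation given $s_t$ and everything before step $t$. The regret and the imputation error are

$$\mathrm{Reg}=\mathbb E\sum_{t\le T}\Big[\max_A\mu_t(A)-\mu_t(A_t)\Big],\qquad \mathrm{Err}=\mathbb E\sum_{t\le T}\|\hat r_t-\mu_t\|_\infty^2 .$$

The maximum norm is the relevant one for decisions, since acting greedily on $\hat r_t$ loses at most $2\|\hat r_t-\mu_t\|_\infty$. Our upper bounds extend to rewards in $[0,1]$ by randomized rounding.

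A *full-information* agent receives independent Bernoulli rewards for all $M$ actions after every step. We use two benchmarks. Each must hold for all $f\in\mathcal F$, but only for oblivious contexts.

- $\mathcal F$ has *full-information regret* $\rho$ if, for each $n$, some such agent has regret at most $\rho(n)$ in $n$ steps.
- $\mathcal F$ has *full-information error* $\mathcal E\ge1$ if some such agent has imputation error at most $\mathcal E$ in $T$ steps.

The data of a full-information agent do not depend on its own randomness. Averaging over that randomness preserves its regret and does not increase its error. We therefore treat it as a deterministic map $G$ from a history and a context to an action distribution or an imputed vector. We extend $G$ arbitrarily to impossible histories.

To see why exploration cannot simulate $G$, consider two actions with means $\frac12+\frac\sigma4$ and $\frac12+\frac{\sigma x}4$. Here $x\in\{\pm1\}$ is unknown, and $\sigma$ is a fresh random sign for each context. A pair of rewards is informative about $x$, whereas either reward alone is a fair coin. An agent in CBB must therefore guess the missing rewards and test the consequences of its guesses.

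## 3 Reward Imputation for Policy Updating

An *imputed history* $z$ selects some steps and assigns a vector in $\{0,1\}^M$ to each. Running $G$ on these vectors and the real contexts turns $z$ into an expert. Both algorithms below maintain weights on imputed histories.

**Policy Updating with Imputed Histories.** Fix $n\in[T]$, and let $G$ be the $n$-step full-information policy. Split $[T]$ into $n$ consecutive nonempty blocks of length at most $2T/n$. Let $\mathcal Z$ contain all imputed histories with one step in each block, so that

$$\ln|\mathcal Z|\le\Lambda:=n(M+\ln T).$$

Let $\pi_t^z$ be the output of $G$ at $s_t$, given the part of $z$ in the blocks preceding that of $t$.

**Algorithm 1.** Set $\eta=\min\{1/(4B),\sqrt{\Lambda/(MT)}\}$. In each episode:

1. Set $w(z)\propto\exp(-\eta\sum_\tau\hat\ell_\tau(z))$, where $\tau$ ranges over the steps of earlier episodes.
2. At step $t$, draw $A_t$ from $p_t=\sum_zw(z)\pi_t^z$.
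3. When the rewards arrive, set $\hat\ell_t(z)=\pi_t^z(A_t)(1-R_t)/(p_t(A_t)+\eta)$.

**Two-Stage Reward Imputation.** Now suppose the means lie in $[\frac14,\frac34]$. Let $G$ be a full-information imputer, with its outputs clipped to this interval. Write $z=(z_1,\dots,z_T)$, where $z_t=\bot$ marks an unselected step. Let $g_t^z$ be the output of $G$ at $s_t$ given all selected steps before $t$. Let $\tilde g_t^z$ be its output given only the selected steps of earlier episodes.

For $p\in(0,1)$ and a vector $r$, define a distribution $D_p(r)$. It equals $\bot$ with probability $1-p$. Otherwise it is a vector of independent Bernoulli variables with means $r$.

**Algorithm 2.** Draw every $A_t$ uniformly, and set

$$p=\frac1{2M},\qquad q=\min\Big\{\frac1{2B},\frac1{M\sqrt{M+B}}\Big\},\qquad\eta=\frac1{160(M+B)}.$$

*Stage 1 (hindsight imputation).* When an episode ends, process its steps in order. Let $\bar r_t$ be the mean of $g_t^z$ under weights proportional to

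$$\prod_{\tau<t}D_p(\bar r_\tau)(z_\tau)\cdot\mathrm{Ber}\big(R_\tau;\,g_\tau^z(A_\tau)\big).$$

*Stage 2 (forward imputation).* When an episode begins, set

$$w(z)\propto\prod_{\tau\text{ in earlier episodes}}D_q(\bar r_\tau)(z_\tau)\,e^{-\eta\hat\ell_\tau(z)}.$$

At step $t$, output $\hat r_t=\mathbb E_{z\sim w}\tilde g_t^z$. For a pair $z,z'$, let $a=a_t(z,z')$ be the first coordinate maximizing $|\tilde g_t^z(a)-\tilde g_t^{z'}(a)|$. When the rewards arrive, set

$$\hat\ell_t(z)=\mathbb E_{z'\sim w}\Big[M\,\mathbf 1\{A_t=a\}\big((\tilde g_t^z(a)-R_t)^2-(\tilde g_t^{z'}(a)-R_t)^2\big)\Big].$$

Stage 1 is accurate on average over the actions. Stage 2 uses it as a prior and obtains accuracy for every action.

## 4 Theoretical Analysis

We first treat regret and then imputation error. The proofs are in Appendix B. Define

$$\Psi_\rho=\min\Big\{T,\ \min_{n\in[T]}\Big(\frac{T\rho(n)}n+M\sqrt{nT}+MBn\Big)\Big\}.$$

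**Theorem 1 (Regret Bound).** *Let $\mathcal F$ have full-information regret $\rho$. For every $n\in[T]$, every $f\in\mathcal F$ and adaptive contexts, Algorithm 1 satisfies*

$$\mathrm{Reg}\le\frac{4T\rho(n)}n+12\sqrt{MT\Lambda}+16B\Lambda .$$

*The best choice of $n$ gives $\mathrm{Reg}\le C\,\Psi_\rho\ln(2T)$.*

**Theorem 2 (Lower Bound of Regret).** *Let $M\ge14$. Suppose that $\rho(1)=1$, that $\rho(n)$ is nondecreasing, and that $\rho(n)/n$ is nonincreasing. There is a class $\mathcal F$ with full-information regret $\rho$ for which the following holds. For all $N$, all $B$ and every CBB agent, some $f\in\mathcal F$ and oblivious contexts give*

$$\mathrm{Reg}\ge c\,\Psi_\rho/\ln(2MT).$$

**Remark 1 (Rates).** Let $\rho(n)=n^\alpha$ with $0\le\alpha<1$, and let $T\ge M^2+MB$. Optimizing $n$ shows that the worst-case regret is

$$\widetilde\Theta\Big(T\,(M^2/T)^{\frac{1-\alpha}{3-2\alpha}}+T\,(MB/T)^{\frac{1-\alpha}{2-\alpha}}\Big).$$

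For fixed $M$ and $B$, a $\sqrt T$ rate thus becomes $T^{3/4}$, and bounded regret becomes $T^{2/3}$. A single class attains the bound at every horizon.

**Remark 2 (Learnability).** If $\rho(n)=o(n)$, Theorem 1 gives $o(T)$ regret whenever $B=o(T/\log T)$. Conversely, a CBB agent can be run with full information. Hence hiding rewards, batching them at this scale, and making the contexts adaptive all leave the learnable classes unchanged.

**Theorem 3 (Imputation Error Bound).** *Let $\mathcal F$ take values in $[\frac14,\frac34]^M$ and have full-information error $\mathcal E$. For every $f\in\mathcal F$ and adaptive contexts, Algorithm 2 satisfies*

$$\mathrm{Err}\le C\big(B+M\sqrt{M+B}\big)\,\mathcal E .$$

**Theorem 4 (Lower Bound of Imputation Error).** *For all $M,N,B$ and every integer $\kappa\ge1$, there is a class with values in $[\frac14,\frac34]^M$ and full-information error $C\kappa\ln(2MT)$ for which the following holds. For every CBB agent, however it chooses its actions, some $f$ in the class and oblivious contexts give*

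$$\mathrm{Err}\ge c\min\big\{T,\ \kappa\big(B+M\sqrt{M+B}\big)\big\}.$$

**Remark 3 (Linear Rewards).** Take action-specific means $\frac12+\frac14\langle\theta_A,s\rangle$ with $\|\theta_A\|_2,\|s\|_2\le1$. For oblivious contexts, ridge regression gives $\mathcal E=\widetilde O(d)$ in dimension $d$. This follows from Theorem A.1 of Zhang et al. (2023) and the elliptical potential lemma (Abbasi-Yadkori et al., 2011). For $B\le M$, Theorem 3 then gives error $\widetilde O(M^{3/2}d)$ under bandit feedback and adaptive contexts. The usual arguments through confidence ellipsoids and online regression give $\widetilde O(Md^2)$ and $\widetilde O(M^2d)$, respectively.

## 5 Extensions of the Approach

This section takes $B=1$.

**Policies using Imputed Rewards.** When the full-information agent can predict all rewards, Algorithm 2 also yields a policy.

**Corollary 1.** *Under the conditions of Theorem 3, some agent has $\mathrm{Reg}\le C\,M^{1/2}\mathcal E^{1/3}T^{2/3}$.*

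This bound is nontrivial once $T\gg M^{3/2}\mathcal E$. For large $M$, the proof of Theorem 4 shows that regret can remain linear until $T=\widetilde\Omega(M^{3/2}\mathcal E)$.

**Noise-Free Rewards.** The extra factor $\sqrt M$ disappears for deterministic binary rewards.

**Theorem 5 (Noise-Free Imputation).** *Let $\mathcal F$ take values in $\{0,1\}^M$ and have full-information error $\mathcal E$. Against adaptive contexts, some agent outputs $\hat r_t=\mu_t$ on all but $C\,M\mathcal E\ln(2M)\ln(2MT)$ steps in expectation.*

The factor $M$ is necessary. Take $\kappa$ contexts, each with one unknown rewarding action. Full information gives error at most $\kappa$, while a bandit agent needs $\Omega(M)$ steps in expectation to find each rewarding action.

## 6 Conclusion

Imputation can replace full information for every reward class, at the prices determined above. These prices exceed what counting observed rewards suggests, because rewards observed together can reveal more than rewards observed separately.

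## A Auxiliary Lemmas

**Lemma A.1 (One Episode of Exponential Weights).** *Let $w$ be a distribution on a finite set, known when episode $I$ begins. Suppose that $\mathbb E_te^{-2\eta\hat\ell_t(z)}\le e^{X_t(z)}$ for all $z$ and $t\in I$, where $X_t(z)$ is determined before $A_t$ is drawn. Then*

$$\mathbb E\ln\mathbb E_{z\sim w}e^{-\eta\sum_{t\in I}\hat\ell_t(z)}\le\tfrac12\,\mathbb E\ln\mathbb E_{z\sim w}e^{\sum_{t\in I}X_t(z)}.$$

*Proof.* Put $U=\mathbb E_w\exp\sum_{t\in I}(-2\eta\hat\ell_t-X_t)$. Successive conditioning gives $\mathbb EU\le1$, and hence $\mathbb E\ln U\le0$. Cauchy–Schwarz gives $(\mathbb E_we^{-\eta\sum\hat\ell_t})^2\le U\cdot\mathbb E_we^{\sum X_t}$. Take logarithms and expectations. ∎

The next lemma is the standard argument of Auer et al. (2002).

**Lemma A.2 (Finding a Better Action).** *Among $m$ Bernoulli actions, a uniformly random one has mean $\frac12+\varepsilon$, where $\varepsilon\le\frac14$. The others have mean $\frac12$. After at most $m/(32\varepsilon^2)$ adaptive observations, any guess of the better action succeeds with probability at most $\frac1m+\frac14$.*

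*Proof.* Let $P_0$ be the law when all means are $\frac12$, and $P_a$ the law when $a$ is better. Then $\mathrm{KL}(P_0\|P_a)\le4\varepsilon^2\,\mathbb E_0[\text{number of observations of }a]$. The average over $a$ is at most $\frac18$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac14$. Under $P_0$, the average success probability is at most $\frac1m$. ∎

## B Detailed Proofs in Theoretical Analysis

### B.1 Proof of Theorem 1

Define

$$\ell_t(z)=1-\langle\pi_t^z,\mu_t\rangle,\qquad\ell_t^*=1-\max_A\mu_t(A),\qquad\Delta_t(z)=\ell_t(z)-\ell_t^*\in[0,1].$$

**A good history exists.** Fix the realized contexts. Choose one step uniformly from each block, and give it fresh Bernoulli rewards with the true means. Given the chosen steps, $G$ faces an oblivious $n$-step problem. The expected regret of this random $z$ on a block equals the block length times its expected regret at the chosen step. Hence some $z^*\in\mathcal Z$, depending on the contexts, satisfies

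$$\sum_t\Delta_t(z^*)\le2T\rho(n)/n.\tag{1}$$

**No loss is much overestimated.** Let $x=\eta\pi_t^z(A_t)(1-R_t)/p_t(A_t)$. Then $\eta\hat\ell_t(z)\le x/(1+x)\le\ln(1+x)$. It follows that $\mathbb E_te^{\eta\hat\ell_t(z)}\le1+\eta\ell_t(z)\le e^{\eta\ell_t(z)}$. Summing the resulting supermartingales over $z$ and applying Jensen's inequality gives

$$\mathbb E\max_z\ \eta\sum_t\big(\hat\ell_t(z)-\ell_t(z)\big)\le\Lambda.\tag{2}$$

**Bounding one episode.** Put $v_t(z)=\sum_A\pi_t^z(A)/(p_t(A)+\eta)$. Then

$$v_t\le1/\eta,\qquad\mathbb E_wv_t\le M,\qquad\mathbb E_t\hat\ell_t\ge\ell_t-\eta v_t,\qquad\mathbb E_t\hat\ell_t^2\le v_t .$$

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Lemma A.1 applies with $X_t=-2\eta\ell_t+4\eta^2v_t$.

Because $\eta\le1/(4B)$, both $a=2\eta\sum_{t\in I}\Delta_t(z)$ and $b=4\eta^2\sum_{t\in I}v_t(z)$ lie in $[0,1]$. Thus $e^{b-a}\le1-a/2+2b$, and

$$\mathbb E\ln\mathbb E_we^{-\eta\sum_{t\in I}\hat\ell_t}\le-\eta\,\mathbb E\sum_{t\in I}\ell_t^*-\frac\eta2\,\mathbb E\sum_{t\in I}\mathbb E_w\Delta_t+4\eta^2MB.\tag{3}$$

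**Summing over episodes.** The logarithms on the left of (3) telescope to

$$\ln\Big(|\mathcal Z|^{-1}\sum_ze^{-\eta\sum_t\hat\ell_t(z)}\Big)\ge-\Lambda-\eta\sum_t\hat\ell_t(z^*).$$

Also $\mathbb E\sum_t\mathbb E_w\Delta_t=\mathrm{Reg}$. Combining (1)–(3) gives

$$\mathrm{Reg}\le4T\rho(n)/n+4\Lambda/\eta+8\eta MT.$$

Substituting $\eta$ proves the first claim. The second follows from $\Lambda\le nM(1+\ln T)$ and $\mathrm{Reg}\le T$. ∎

### B.2 Proof of Theorem 2

Let $m=\lfloor M/7\rfloor\ge2$. A *base problem* consists of:

- a finite set $\mathcal J$ of types;
- a set $\Theta$ of at least two maps $\theta:\mathcal J\to\mathbb Z_m$;
- for each value $x$ taken by these maps, a vector $\nu^x\in[\frac12,1]^m$ whose first entry is within $\varepsilon$ of its largest.

At type $j$, the $m$ *main* actions have means $\nu^{\theta(j)}$. We add side information that only a full-information agent can read.

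**Lemma B.1 (Hidden Side Information).** *Every base problem extends to a class with $M$ actions and context set $\mathcal J\times\mathbb N$, in which the added actions have means at most $\frac14$, such that:*

*(i) For every $t$, one full-information agent has $t$-step regret at most*

$$\varepsilon\min\Big\{t,\ C\Big(\frac{\ln|\Theta|}m+\ln(2m|\mathcal J|)\Big)\Big\}.$$

*(ii) For each $\theta$ there is a distribution over its extensions under which, if no context repeats, the observed reward of an added action is independent of $\theta$ and of the past, given the action.*

*Proof.* Put $H=2\lceil\log_2|\Theta|\rceil$ and $L=2\lceil\log_2(2m|\mathcal J|)\rceil+1$. Assign a uniformly random bit $b_{j,i}(\theta)$ to each $\theta$ and each *position* $(j,i)\in\mathcal J\times[m]$. The probability that some $L$ elements of $\Theta$ agree at some $H$ positions is at most

$$(2m|\mathcal J|)^H\,|\Theta|^L\,2^{-HL}<1.$$

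Fix an assignment for which this does not happen.

To *display* a symbol $x\in\mathbb Z_k$ with mask $\sigma\in\mathbb Z_k$, use two groups of $k$ actions. Action $\sigma$ of the first group and action $\sigma+x$ of the second have mean $\frac14$. The rest have mean $0$.

A context of type $j$ displays $\theta(j)$ and the bits $b_{j,1}(\theta),\dots,b_{j,m}(\theta)$. This uses $6m$ actions, and any remaining actions have mean $0$. The class allows every choice of masks at every context. Independent uniform masks give (ii), because each of $\sigma$ and $\sigma+x$ is then uniform.

For (i), the agent decodes a symbol whenever both of its groups produce a reward of $1$. This has probability $\frac1{16}$, and the decoding is always correct. The agent keeps all $\theta$ consistent with the decoded symbols.

Call a step of type $j$ *doubtful* if the remaining candidates disagree on $\theta(j)$. The agent executes the first main action on doubtful steps and an optimal action on the others. Call a doubtful step *resolved* if $\theta(j)$ is decoded there. The expected number of doubtful steps is $16$ times the expected number of resolved steps.

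Consider first the steps that begin with fewer than $H$ decoded positions. They decode fewer than $H+m$ positions in total, and each first visit to a type decodes $m/16$ new positions on average. So they visit at most $16(H/m+1)$ types in expectation. Each type has at most one resolved step.

Afterwards fewer than $L$ candidates remain, and each resolved step removes at least one. The expected number of doubtful steps is therefore at most $256(H/m+1)+16L$. Each costs at most $\varepsilon$. ∎

For $n\ge1$ and $\varepsilon\le\frac14$, we use two base problems. In both, $\theta$ is uniform and no context repeats, so the added actions give a bandit agent no information. We truncate or pad the context sequence to length $T$.

**The statistical term.** Let $\mathcal J=[nm]$, and let $\Theta$ contain all maps. Index the main actions by $\mathbb Z_m$. Let $\nu^x$ equal $\frac12+\varepsilon$ at action $x$ and $\frac12$ elsewhere. Present each type for $\lfloor m/(32\varepsilon^2)\rfloor$ steps. By Lemma A.2, each step has expected regret at least $\varepsilon/4$. Hence

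$$\mathrm{Reg}\ge c\min\{\varepsilon T,\ nM^2/\varepsilon\}.\tag{4}$$

**The batch term.** Let $Q=\lfloor1/\varepsilon\rfloor$ and $\mathcal J=[nm]\times[Q]$. Each $\theta$ equals $1$ at exactly one entry of each of the $nm$ rows, and $0$ elsewhere. Set

$$\nu^0=(\tfrac12,\tfrac12+\varepsilon,\tfrac12,\dots,\tfrac12),\qquad\nu^1=(1,\tfrac12+\varepsilon,\tfrac12,\dots,\tfrac12).$$

In each row, present the first $\lfloor Q/2\rfloor$ types in order, each for a whole episode.

The $1$ of the current row lies at the current entry with probability $1/Q\ge\varepsilon$. It lies at a later entry with probability at least $\frac12$. During the episode, the agent's action has the same conditional law in these two cases. In the former case, every action except the first loses at least $\frac14$. In the latter, the first action loses $\varepsilon$. Each step therefore has expected regret at least $\varepsilon/4$, and

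$$\mathrm{Reg}\ge c\min\{\varepsilon T,\ nMB\}.\tag{5}$$

**One class for all horizons.** For both problems, Lemma B.1(i) gives regret at most $\varepsilon\min\{t,Cn\ln(nM/\varepsilon)\}$. Set

$$x_n=\rho(n)/n\in[1/n,1],\qquad\varepsilon_n=\frac{x_n}{C_0\ln(2nM)}.$$

For a large enough absolute constant $C_0$, we have $\varepsilon_n\le\frac14$, and the regret bound with $\varepsilon=\varepsilon_n$ is at most $\min\{x_nt,\rho(n)\}$. By the monotonicity assumptions, this is at most $\rho(t)$.

Place all these classes on disjoint context sets. Extend each function by zero outside its own set, and let $\mathcal F$ be the union. Running a separate agent on each context set shows that $\mathcal F$ has full-information regret $\rho$.

Let $n^*\le T$ be the least $n$ with $nM^2/x_n+nMB\ge x_nT$. By (4) and (5), some instance has $\mathrm{Reg}\ge c\,\varepsilon_{n^*}T$.

If $n^*=1$, then $x_{n^*}T=T\ge\Psi_\rho$. Otherwise, $n=n^*-1$ satisfies $M\sqrt{nT}\le x_nT$ and $MBn\le x_nT$. Hence $\Psi_\rho\le3x_nT\le6x_{n^*}T$. In either case $\mathrm{Reg}\ge c\,\Psi_\rho/\ln(2MT)$. ∎

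### B.3 Proof of Theorem 3

For a realized run, define

$$P_p=\bigotimes_tD_p(\bar r_t),\qquad Q_p=\bigotimes_tD_p(\mu_t),\qquad K=\sum_t\sum_A\mathrm{kl}\big(\mu_t(A),\bar r_t(A)\big).$$

Then $\mathrm{KL}(Q_p\|P_p)=pK$, and the same identity holds with $q$ in place of $p$. We apply the variational inequality

$$\ln\mathbb E_Pe^Y\ge\mathbb E_QY-\mathrm{KL}(Q\|P)\tag{6}$$

to each run. Both $g_t^z$ and $\tilde g_t^z$ depend on $z$ only through $z_1,\dots,z_{t-1}$. The marginals of these coordinates are determined before step $t$. We may therefore exchange $\mathbb E_t$ with the averages over $z$ below.

**Subsampling.** Fix the realized contexts and draw $z\sim Q_p$. Given the selected steps, $G$ faces an oblivious problem, so its expected error on those steps is at most $\mathcal E$. Step $t$ is selected with probability $p$, independently of $g_t^z$.

Under $Q_q$, step $t$ is the first selected step of its episode with probability at least $q(1-q)^{B-1}\ge q/2$. This event is independent of $\tilde g_t^z$, and on it $\tilde g_t^z=g_t^z$. Consequently,

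$$\mathbb E_{Q_p}\sum_t\|g_t^z-\mu_t\|_\infty^2\le\frac{\mathcal E}p,\qquad\mathbb E_{Q_q}\sum_t\|\tilde g_t^z-\mu_t\|_\infty^2\le\frac{2\mathcal E}q.\tag{7}$$

**Stage 1.** The normalizing constants of the weights telescope, which gives

$$\prod_t\mathrm{Ber}\big(R_t;\bar r_t(A_t)\big)=\mathbb E_{P_p}\prod_t\mathrm{Ber}\big(R_t;g_t^z(A_t)\big).$$

Take logarithms, apply (6), and compare with the log-likelihood of the true means. The actions are uniform, and $\mathrm{kl}(x,y)\le\frac{16}3(x-y)^2$ for $y\in[\frac14,\frac34]$. Taking expectations and using (7) yields

$$\frac{\mathbb EK}M\le\frac{16}3\cdot\frac{\mathcal E}p+p\,\mathbb EK.$$

The last term is the cost of guessing the history. Since $p=1/(2M)$, it is half of the left side. Hence

$$\mathbb EK\le22M^2\mathcal E.\tag{8}$$

**Stage 2.** Write

$$e_t(z)=\|\tilde g_t^z-\mu_t\|_\infty^2\le\tfrac14,\qquad\bar e_t=\mathbb E_we_t .$$

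By convexity, $\mathrm{Err}\le S:=\mathbb E\sum_t\bar e_t$. With $a=a_t(z,z')$, put

$$h_t(z,z')=\big(\tilde g_t^z(a)-\mu_t(a)\big)^2-\big(\tilde g_t^{z'}(a)-\mu_t(a)\big)^2.$$

Then $\ell_t(z):=\mathbb E_t\hat\ell_t(z)=\mathbb E_{z'\sim w}h_t(z,z')$. We have $|\ell_t|\le e_t+\bar e_t$. Since $h_t$ is antisymmetric, $\mathbb E_w\ell_t=0$.

Let $V=\|\tilde g_t^z-\tilde g_t^{z'}\|_\infty^2$. Two applications of $(x+y)^2\le2x^2+2y^2$ give $h_t(z',z)\ge V/2-2e_t(z)$ and $V\ge e_t(z')/2-e_t(z)$. Therefore

$$-\ell_t(z)\ge\tfrac14\bar e_t-\tfrac52e_t(z).\tag{9}$$

The difference of squares in the definition of $\hat\ell_t$ has absolute value at most $\frac32\sqrt V\le\frac34$. Moreover, $V\le2e_t(z)+2e_t(z')$. Thus $|\hat\ell_t|\le M$ and $\mathbb E_t\hat\ell_t^2\le5M(e_t+\bar e_t)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, Lemma A.1 applies with

$$X_t=-2\eta\ell_t+20\eta^2M(e_t+\bar e_t),\qquad|X_t|\le3\eta(e_t+\bar e_t).$$

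For an episode $I$, the sum $X=\sum_{t\in I}X_t$ satisfies $|X|\le\frac32\eta B\le1$ and $X^2\le5\eta^2B\sum_{t\in I}(e_t+\bar e_t)$. Hence

$$\tfrac12\ln\mathbb E_we^X\le\tfrac12\mathbb E_w(X+X^2)\le20\eta^2(M+B)\sum_{t\in I}\bar e_t=\frac\eta8\sum_{t\in I}\bar e_t.$$

Because $P_q$ is a product measure, the logarithms on the left of Lemma A.1 telescope to $\ln\mathbb E_{P_q}e^{-\eta\sum_t\hat\ell_t}$. Applying (6), (7) and (9) gives

$$\eta\Big(\frac S4-\frac{5\mathcal E}q\Big)-q\,\mathbb EK\le\frac{\eta S}8.$$

By (8),

$$S\le\frac{40\mathcal E}q+C(M+B)\,qM^2\mathcal E .$$

Substituting $q$ completes the proof. ∎

### B.4 Proof of Theorem 4

It suffices to treat $\kappa=1$. For general $\kappa$, take $\kappa$ copies with independent parameters on disjoint context sets, and present them in turn. Put $m=\lfloor M/3\rfloor$ and $\delta^2=(M+B)^{-1/2}$.

If $m\delta^2<200$, then $M\sqrt{M+B}=O(B)$. In this case take one context, whose first action has mean $\frac14$ or $\frac34$ and whose other actions have mean $\frac12$. The full-information error is $O(\ln 2T)$, and the first episode of CBB costs at least $B/16$.

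From now on assume $m\delta^2\ge200$. Then $m\ge10^5$, $\delta\le\frac18$ and $B\le M\sqrt{M+B}$.

**The class.** By Hoeffding's inequality and a union bound, there is a code $\mathcal C\subset\{\pm1\}^m$ of size $\lfloor e^{m/20}\rfloor$ whose distinct words satisfy $|\langle u,u'\rangle|\le m/2$. Let $J=\lfloor m\delta^2/200\rfloor\le\sqrt M/600$. Since $m^J\le|\mathcal C|$, we can fix an injection $v:[m]^J\to\mathcal C$.

The parameters are a secret $\theta\in[m]^J$ and a key $k\in\mathcal C$. A context is a pair $(j,\sigma)$, with $j\in[J]$ and $\sigma:\mathcal C\to\{\pm1\}$. Three blocks of $m$ actions have mean vectors

$$\tfrac12+\tfrac14\mathbf 1_{\theta_j},\qquad\tfrac12+\delta\,\sigma(k)\,v(\theta),\qquad\tfrac12+\delta\,\sigma(k)\,k,$$

where $\mathbf 1_a$ is the indicator vector of action $a$. Any remaining actions have mean $\frac12$.

**Full information.** Let $y_t$ be the reward vector of the second or third block. From the first $r$ steps, choose a candidate codeword $u$ and signs $\xi_t$ that maximize $\sum_{t\le r}\xi_t\langle u,y_t-\frac12\rangle$.

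A wrong codeword, with any signs, differs from the truth in at least $rm/4$ entries. By Hoeffding's inequality, it scores at least as well as the truth with probability at most $e^{-rm\delta^2/2}$. After a union bound over the $2^r$ sign patterns, the failure probability is at most $e^{-rm\delta^2/4}$ times the number of candidates.

Thus $\theta$ is decoded after $\lceil4\ln(mT)\rceil$ steps, and $k$ after $\lceil\delta^{-2}+\ln T\rceil$ steps, each with failure probability at most $1/T$. While only $\theta$ is known, predicting $\frac12$ on the last two blocks costs $\delta^2$ per step. The total error is $O(\ln(2MT))$.

**Bandit feedback.** Let $\tau$ be the least multiple of $B$ that is at least $m/2$, and let $T_0=J\tau$. Since $\max\{B,m/2\}\le\tau\le M+B$, we have

$$T_0\ge cM\sqrt{M+B},\qquad\delta^2T_0\le m/200.$$

Draw $\theta$ and $k$ uniformly. Present each $j$ for $\tau$ steps, with a fresh uniformly random function $\sigma_t$ at every step.

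Let $P$ be the joint law of $\theta$ and the first $\min\{T,T_0\}$ steps, with $k$ marginalized out. Let $P_0$ be the corresponding law when the last two blocks have all means equal to $\frac12$. We show that these laws are close.

Let $\lambda_t$ be the posterior of $k$ given $\theta$ and all steps before $t$. Then $\mathbb E\max_k\lambda_t(k)$ is the best probability of guessing $k$. Under $P_0$, a guess succeeds with probability $1/|\mathcal C|$. For each fixed key, the likelihood ratio with respect to $P_0$ has second moment at most $(1+4\delta^2)^{T_0}$. By Cauchy–Schwarz,

$$\mathbb E\sum_k\lambda_t(k)^2\le\mathbb E\max_k\lambda_t(k)\le e^{2\delta^2T_0}|\mathcal C|^{-1/2}\le2e^{-3m/200}.$$

Given $\theta$, the past and $\sigma_t$, an action $A$ in the last two blocks has mean $\frac12+\delta b_A$. Here $b_A=\sum_k\pm\lambda_t(k)\sigma_t(k)$, with signs that do not depend on $\sigma_t$. Averaging over $\sigma_t$ gives $\mathbb Eb_A^2=\mathbb E\sum_k\lambda_t(k)^2$.

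We bound the term of the executed action by the sum over all $2m$ such actions. The chain rule and $\mathrm{kl}(\frac12+x,\frac12)\le4x^2$ then give

$$\mathrm{KL}(P\|P_0)\le16m\,\delta^2T_0\,e^{-3m/200}\le\tfrac18 .$$

By Pinsker's inequality, the total variation distance is at most $\frac14$.

At any step of type $j$, fewer than $m/2$ rewards of that type have been delivered. By Lemma A.2 with $\varepsilon=\frac14$, a guess of $\theta_j$ succeeds with probability at most $\frac12$ under $P_0$. It therefore succeeds with probability at most $\frac34$ under $P$.

An output with $\|\hat r_t-\mu_t\|_\infty<\frac18$ identifies $\theta_j$. Each of the first $\min\{T,T_0\}$ steps thus has expected error at least $1/256$. For the same reason, it has expected regret at least $1/32$. Averaging yields fixed parameters and oblivious contexts with the claimed error. ∎

### B.5 Proofs for the Extensions

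*Proof of Corollary 1.* At each step, obtain $\hat r_t$ from Algorithm 2. With probability $\gamma$, execute a uniform action and pass the step to Algorithm 2. Otherwise act greedily on $\hat r_t$ and discard the step.

The retained steps form an adaptive instance of length at most $T$, so Theorem 3 applies to them. The coin is independent of $s_t$ and $\hat r_t$. The error over all steps is therefore at most $CM^{3/2}\mathcal E/\gamma$. By Cauchy–Schwarz,

$$\mathrm{Reg}\le\gamma T+2\sqrt{CTM^{3/2}\mathcal E/\gamma}.$$

Take $\gamma=\min\{1,(M^{3/2}\mathcal E/T)^{1/3}\}$. ∎

*Proof of Theorem 5.* After rounding its outputs, $G$ errs on at most $D=\lfloor4\mathcal E\rfloor$ steps of any realizable sequence of length at most $T$.

A *list* consists of at most $D$ steps, each with a binary vector. Its expert outputs the listed vector at a listed step. At any other step it outputs the prediction of $G$ trained on the earlier listed steps.

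For every set $I$ of steps, some expert is exactly right on $I$. To find it, scan $I$ in order, and list each step on which the current expert errs, together with its true vector. Since $G$ errs at every step of the listed sequence, at most $D$ steps are listed.

**Prediction.** Let $\hat r_t$ be the coordinatewise majority of the experts that are consistent with all observed rewards. Each *detected error*, $R_t\ne\hat r_t(A_t)$, removes at least half of them, and one expert always survives. So there are at most $\Lambda_0=D\log_2(T2^M+1)$ detected errors. It remains to choose actions that detect errors often.

**Exploration.** For each of the $L=\lfloor\log_2M\rfloor+1$ scales $u\in\{1,2,4,\dots\}$, let $I_u$ be the set of steps with $u\le\|\hat r_t-\mu_t\|_1<2u$.

A *$u$-expert* describes each listed vector by fewer than $2u$ coordinates at which it differs from $\hat r_t$. These descriptions form a fixed set, whose size has logarithm $\Lambda_u\le CDu\ln(2MT)$.

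At step $t$, a $u$-expert $z$ proposes $u'=\min\{2u,M\}$ actions. The proposal includes all its disagreements with $\hat r_t$ whenever there are at most $u'$ of them. Let $Y_t(z)$ be the fraction of proposed actions on which $\hat r_t$ is wrong. Some $u$-expert is right throughout $I_u$, so

$$\max_z\sum_tY_t(z)\ge|I_u|/2.\tag{10}$$

With probability $\frac12$, the agent executes a uniform action. Otherwise it draws a uniform scale $u$, then a $u$-expert from weights $w_u(z)\propto2^{\sum_{\tau<t}\hat Y_\tau(z)}$, and then a uniform action from that expert's proposal. Here $\hat Y_t(z)$ is the indicator that step $t$ was a uniform step and detected an error inside the proposal of $z$. Thus $\mathbb E_t\hat Y_t=\beta_uY_t$, where $\beta_u=u'/(2M)\ge u/(2M)$.

**Counting errors.** Put $H_u=\mathbb E\sum_t\mathbb E_{w_u}Y_t$. The non-uniform steps detect $\sum_uH_u/(2L)$ errors in expectation. Hence $\sum_uH_u\le2L\Lambda_0$.

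The total weight at scale $u$ grows by the factor $1+\mathbb E_{w_u}\hat Y_t$ at step $t$. Therefore

$$\mathbb E\max_z\sum_t\hat Y_t(z)\le2\Lambda_u+2\beta_uH_u.$$

Also $\mathbb E_te^{-\hat Y_t}\le e^{-\beta_uY_t/2}$. As in (2), this implies

$$\mathbb E\max_z\sum_t\big(\beta_uY_t(z)/2-\hat Y_t(z)\big)\le\Lambda_u.$$

Together with (10), these bounds give $\mathbb E|I_u|\le12\Lambda_u/\beta_u+8H_u$. Summing over the scales gives $O(LMD\ln(2MT))$ erroneous steps in expectation. ∎

## C Limitations

The algorithms enumerate imputed histories and are not computationally efficient. The lower bounds concern the worst class with a given full-information guarantee, and particular classes can be much easier. The hard classes also share parameters across actions. The upper bounds cover action-specific reward models such as that of Zhang et al. (2023), but we have not determined whether smaller prices hold for all such models.
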